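# Sparse Recovery along Brownian Paths and Shortest Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on the $d$-dimensional torus is a combination of $S$ out of $K$ bounded features, and it can be observed only along a curve. We determine how much of a curve stable recovery requires, with no logarithmic gap between the upper and lower bounds. The features need not be smooth or orthogonal. For well-conditioned families with $S^3\le K\le e^S$, the shortest curve has worst-case length of order $(S\log K+S\log S\log\log S)^{1-1/d}$. A Brownian path, which ignores the features, needs worst-case time of order $(S\log K)^{1-2/d}(\log S)^{2/d}$ when $d\ge3$. The number of samples taken along it is nearly linear in $S$ and involves no spectral gap. For the full Fourier basis no bound on the frequencies is needed, and in the plane stable recovery has a sharp threshold at time $\frac1{2\pi}\log^2S$. The main tool is a restricted isometry bound for local averages that is stronger than any bound possible for independent point samples.

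## 1 Introduction

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $\varphi_1,\dots,\varphi_K:\mathcal X\to\mathbb C$ be known Borel functions with $|\varphi_k|\le1$. For $z\in\mathbb C^K$ write

$$f_z=\sum_{k=1}^Kz_k\varphi_k .$$

An unknown vector $\alpha$ has at most $S$ non-zero entries. A sensor moves along a curve and returns $N$ values

$$y_n=f_\alpha(x_n)+\eta_n,\qquad \|\eta\|_2\le\sigma .$$

We want an estimate with $\|\widehat\alpha-\alpha\|_2=O(\sigma/\sqrt N)$ for all such $\alpha$ and $\eta$.

Carpentier, Maillard and Munos [6] asked for a sampling strategy that works for a general family of features, and proposed sampling along a curve. Their bound assumes that $f_\alpha$ is Hölder continuous. It depends on the length of the curve and on the conditioning of the features along it. They observed that these two quantities compete, gave curves for three examples, and suggested that random designs might weaken the Hölder assumption. This leaves open which curve to use for general features, and how long it must be.

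**The proposed method.** We study two random curves, and decode by $\ell_1$ minimization in both cases.

- The first is the trajectory of a Brownian motion. In [6], Brownian motions mix the data after acquisition. Here a single Brownian motion carries the sensor.
- The second is a tour through a small number of tiny random cubes, with several samples taken in each.

**Contribution:** We prove upper bounds for all bounded families with a positive restricted eigenvalue, and matching lower bounds for orthonormal families. The resulting orders of magnitude are as follows.

| | Worst orthonormal family, $S^3\le K\le e^S$ | Full Fourier basis |
|---|---|---|
| Brownian time, $d=2$ | $\log^2S$ | $(1+o(1))\frac1{2\pi}\log^2S$ |
| Brownian time, $d\ge3$ | $(S\log K)^{1-2/d}(\log S)^{2/d}$ | $S^{1-2/d}\log S$ |
| Length of the best curve | $(S\log K+S\log S\log\log S)^{1-1/d}$ | not treated |

**Outline:** Section 2 reviews earlier work. Section 3 describes the approach and states the results, which are discussed in Section 4. All proofs are in the supplementary material that follows the references.

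## 2 Relation to existing results

Write $\|f\|$ for the norm of $L_2(\mathcal X)$ and $\mu(g)=\int g\,d\mu$. The constants $c,C>0$ depend only on $d$ and on their subscripts. Define

$$\mathcal K_S=\{z:\|z\|_1\le2\sqrt S\|z\|_2\},\qquad \nu_{\min}=\inf_{0\ne z\in\mathcal K_S}\frac{\|f_z\|}{\|z\|_2},\qquad \nu_{\max}=\sup_{z\ne0}\frac{\|f_z\|}{\|z\|_2}.$$

We assume that $\nu_{\min}>0$, which allows linearly dependent features. Put

$$\kappa=\nu_{\max}/\nu_{\min},\qquad s=4S/\nu_{\min}^2 .$$

Then $s\ge4S$ and $\kappa^2\le Ks$. Orthonormal families have $\kappa=1$ and $s=4S$. We call a probability measure $\mu$ a *$\delta$-isometry* if

$$\big|\mu(|f_z|^2)-\|f_z\|^2\big|\le\delta\|f_z\|^2\quad\text{for all }z\in\mathcal K_S.$$

Independent sampling does not require orthogonality.

**Theorem 1 (Brugiapaglia et al., 2021 [3])** *If $N\ge C_\delta s\log^2(s)\log(2K)$, the empirical measure of $N$ independent uniform points is a $\delta$-isometry with high probability.*

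For unitary matrices with entries of size $O(K^{-1/2})$, Burstein, Iosevich and Krause [4] lowered the count to $S\log(2S)\log(2eK/S)$. This is necessary for Walsh matrices [1]. Independent points can be joined into a curve, since any $N$ points of $\mathcal X$ lie on a closed tour of length at most $CN^{1-1/d}$ [10].

Chauffert, Ciuciu, Kahn and Weiss studied such tours, and also random walks. A special case of their Proposition 3.1 reads as follows.

**Theorem 2 (Chauffert et al., 2014 [7])** *Select $N$ rows of the $K\times K$ Fourier matrix by a stationary reversible Markov chain with uniform law and spectral gap $\epsilon$. If $N\ge12\,\epsilon^{-1}S^2\log(2K^2/p)$, then with probability at least $1-p$, $\ell_1$ minimization recovers every $S$-sparse vector.*

They expected the square to be removable, but considered the factor $\epsilon^{-1}$ unlikely to be avoided by standard methods (Remarks 7 and 8 of [7]). This factor also appears in the matrix Chernoff bound for Markov chains [11]. Curves of optimal length have been studied for full spaces of polynomials [9, 15], where sparsity plays no role.

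Our planar lower bound uses the following result.

**Theorem 3 (Dembo, Peres, Rosen and Zeitouni, 2004 [8])** *Let $\mathcal C_\varepsilon$ be the time that Brownian motion on $\mathbb R^2/\mathbb Z^2$ takes to come within $\varepsilon$ of every point. Then $\mathcal C_\varepsilon/\log^2\varepsilon\to2/\pi$ almost surely as $\varepsilon\to0$.*

Several ideas in the proofs have precedents.

- The level-set argument and Maurey sampling follow [2, 14].
- Covering by online updates goes back to [19]. The closest predecessors of our code are the entropic descent and hierarchical online compression of [4, 5], which concern scalar measurements.
- Uniform convexity and $\log\log$ factors occur in the selection of characters [18, 13, 5].
- Comparing a Markov process with its one-step smoothing underlies soft local times [17].
- The lower bounds adapt Matthews' method [16] and the count of subspaces in random sets [12, 1].

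## 3 The "Brownian path" approach

**The sampling measure.** Let $B$ be a standard Brownian motion on $\mathcal X$, started anywhere, with heat kernel $p_t$ and semigroup $P_t$. For a duration $T$ put $\Delta=T/N$ and

$$\mu_{T,N}=\frac1N\sum_{n=0}^{N-1}\delta_{B_{n\Delta}},\qquad\mu_{T,\infty}=\frac1T\int_0^T\delta_{B_t}\,dt .$$

We set $\Delta=0$ when $N=\infty$.

**Independence at small scales.** The path mixes only about $T$ times, which is far fewer than $S$. We therefore compare $\mu=\mu_{T,N}$ with its own smoothings $\mu P_t$. At scale $t$, the path behaves like $T/t$ independent samples, in the following sense. A pair $(\mu,\lambda)$ of random probability measures has *effective size* $m$ if

$$\mathbb E\exp\big(m[\theta\mu(\psi)-(e^\theta-1)\lambda(\psi)]\big)\le e\quad\text{for all Borel }\psi:\mathcal X\to[0,1]\text{ and }|\theta|\le1. \tag{1}$$

For example, (1) holds when $\mu$ is the empirical measure of $m$ independent draws from $\lambda$.

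**Local averages.** A *smoother with parameters $(h,n)$* is a Borel family of probability densities $\Pi(x,\cdot)\le h$ together with points $\xi_1,\dots,\xi_n$, such that for every $x$ some $i$ satisfies $\Pi(x,\cdot)\le4\Pi(\xi_i,\cdot)$. We write $\Pi g(x)=\int\Pi(x,y)g(y)\,dy$.

### 3.1 Properties of the smoothed objects

**A code for local averages.** The quadratic form $z\mapsto\Pi|f_z|^2(x)$ can have any rank. The next proposition describes $n$ such forms at all accuracies at once.

**Proposition 1** *Let $R_1,\dots,R_n$ be real $K\times K$ matrices with columns of norm at most $1$ and operator norms at most $\Lambda$. Let $\varrho>0$ and $q=\log(e^2+\Lambda^2\varrho^2)$. There are a random variable $G$, a countable set of words with costs $H$ satisfying $\sum_we^{-H(w)}\le1$, and a decoder with the following property.*

*For every $\alpha\in\mathbb R^K$ with $\|\alpha\|_1\le1$ and $\|\alpha\|_2\le\varrho$, there are almost surely vectors $a_j$ and words $w_j$, $j\ge1$, such that $(w_j,G)$ decodes to $(a_1,\dots,a_j)$ and*

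$$\max_i\|R_i(\alpha-a_j)\|_2\le2^{-j},\qquad\mathbb E_G\sum_{j\ge1}4^{-j}H(w_j)\le C\big(\log(2K)+q\log(2n)\big).$$

The point is that $\log K$ and $\log n$ are added, whereas Maurey sampling multiplies them. Neither the ranks nor the number of accuracy levels appears.

**Uniform concentration.** Let $\mathcal A=\{z:\|z\|_1^2\le s,\ \nu_{\max}\|z\|_2\le\kappa\}$. This set contains every $z\in\mathcal K_S$ with $\|f_z\|=1$.

**Proposition 2** *Let $(\mu,\lambda)$ have effective size $m$, and let $0<\theta\le1$ and $u\ge1$. Consider either of the following cases.*

*(a) $g_z=\Pi|f_z|^2$ for a smoother with parameters $(h,n)$, and $D=\log(2K)+\log(e^2+\kappa^2h/s)\log(2n)$.*

*(b) $g_z=|f_z|^2$ and $D=\log^2(s/\theta)\log(2K)$.*

*Then with probability at least $1-e^{-u}$, all $z\in\mathcal A$ satisfy*

$$|\mu(g_z)-\lambda(g_z)|\le\theta\big(1+\lambda(g_z)\big)+\frac{Cs(D+u)}{\theta^3m}.$$

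**The Brownian path.** Let $\rho_t$ be the density of $\mu_{T,N}P_t$. Put $U(t)=\frac1{2\pi}\log^+(1/t)+C$ if $d=2$, and $U(t)=C\min(t,1)^{1-d/2}$ if $d\ge3$, with $C$ large enough.

**Proposition 3** *(a) The pair $(\mu_{T,N},\mu_{T,N}P_t)$ has effective size $T/t$ whenever $t$ is a positive multiple of $\Delta$. If $N=\infty$, this holds for all $t>0$.*

*(b) Let $t>0$ and $t\ge\Delta$. The event $\{\sup\rho_t\ge a^2\}$ for $a>1$, and the event $\{\inf\rho_t\le a^2\}$ for $0<a<1$, each have probability at most*

$$\max(a,a^{-1})\,p_{t/2}(0)\exp\big(-T(a-1)^2/U(t)\big).$$

### 3.2 Main results

Define

$$M=s\log(e\kappa)\log(Ks),\qquad\tau_2(M)=\frac{\log^2M}{2\pi},\qquad\tau_d(M)=M^{1-2/d}(\log M)^{2/d}\quad(d\ge3).$$

> Input: a duration $T$, a number of samples $N$, a noise level $\sigma$.
>
> - Let the sensor diffuse for time $T$, and record $y_n$ at $x_n=B_{nT/N}$, $0\le n<N$.
> - Form the matrix $\Phi=(\varphi_k(x_n))_{n,k}$.
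> - Return a minimizer $\widehat\alpha$ of $\|a\|_1$ subject to $\|\Phi a-y\|_2\le\sigma$.

Figure 1: Recovery along a Brownian path.

**Theorem 4 (Main result)** *Let $0<\delta<1$ and $C_\delta s\log^2(s)\log(2K)\le N\le\infty$.*

*(a) If $T\ge C_\delta\tau_d(M)$, then $\mu_{T,N}$ is a $\delta$-isometry with probability at least $1-1/M$. On this event, if $N$ is finite, the estimate of Figure 1 satisfies, for all $S$-sparse $\alpha$ and all $\|\eta\|_2\le\sigma$,*

$$\|\widehat\alpha-\alpha\|_2^2\le\frac4{(1-\delta)\nu_{\min}^2}\,\frac{\sigma^2}N. \tag{2}$$

*(b) Let $d=2$ and $T\ge\gamma\tau_2(M)$ for a fixed $\gamma>1$. With probability tending to one as $M\to\infty$, all non-zero $z\in\mathcal K_S$ satisfy*

$$(1-\gamma^{-1/2})^2-\delta\le\frac{\mu_{T,N}(|f_z|^2)}{\|f_z\|^2}\le(1+\gamma^{-1/2})^2+\delta .$$

*(c) For the infinite family $\{e^{2\pi i\langle k,x\rangle}\}_{k\in\mathbb Z^d}$ and $N=\infty$, the isometry statements in (a) and (b) hold with $s=4S$ and $M=s\log s$.*

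These durations cannot be shortened.

**Theorem 5 (Converse)** *Let $S\to\infty$.*

*(a) Let $d\ge3$ and $S^3\le K\le e^S$. There is an orthonormal family of at most $K$ unimodular features for which, with probability tending to one, some non-zero $S$-sparse function vanishes on the whole path up to time $c\,\tau_d(S\log K)$.*

*(b) Suppose either that $d=2$ and $T\le\gamma\tau_2(S)$ for a fixed $\gamma<1$, or that $d\ge3$, $T\to\infty$ and $T=o(S^{1-2/d}\log S)$. Then the infimum of $\mu_{T,\infty}(|f|^2)/\|f\|^2$ over non-zero $S$-sparse trigonometric polynomials tends to $0$ in probability.*

The last theorem concerns curves that may be chosen freely.

**Theorem 6 (The shortest curve)** *Let $K\le e^S$ and $M_0=s\big(\log(2K)+\log(s)\log(e\kappa\log s)\big)$.*

*(a) Let $0<\delta<1$ and $N=\lceil C_\delta s\log^2(s)\log(2K)\rceil$. There are $N$ random points on a closed polygonal curve of length at most $C_\delta M_0^{1-1/d}$ whose empirical measure is a $\delta$-isometry with probability at least $1-1/s$. On this event (2) holds. The law of the design depends on the features only through $s$, $\kappa$ and $K$.*

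*(b) If $S$ is large and $K\ge S^3$, there is an orthonormal family of at most $K$ unimodular features for which every curve of length at most*

$$c\,(S\log K+S\log S\log\log S)^{1-1/d}$$

*lies in the zero set of a non-zero $S$-sparse function.*

## 4 Discussion

In this section the features are orthonormal unless stated otherwise.

### 4.1 Comparison with known results

**No spectral gap.** In Theorem 4(a), both $N$ and $T$ may take their smallest allowed values. The samples then form a random walk with spectral gap $O(S^{-2/d})$, yet their number has the same order as in Theorem 1. For the walk with Gaussian steps, both losses in Theorem 2 therefore disappear. What matters is the total duration. Up to constants, $\tau_d(M)$ is the time needed to visit every cube of a grid with $M/\log M$ cubes.

**Shorter than a tour through independent points.** Joining the optimal number of independent samples gives the length bound $(S\log S\log(K/S))^{1-1/d}$. When $K$ is a fixed power of $S$, Theorem 6 improves this by a factor of order $(\log S/\log\log S)^{1-1/d}$. It also shows that no further improvement is possible in general, even without noise and with an arbitrary decoder.

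**Assumptions on the features.** No Hölder condition is used. Conditioning along the curve, which is a hypothesis in [6], is a conclusion here. For non-orthogonal features the bounds depend on $\nu_{\min}$ through $s$, and on $\nu_{\max}$ only logarithmically.

### 4.2 The choice of the curve

**Knowing the features does not help in the worst case.** The lower bound in Theorem 6 applies to curves tailored to the family. The matching upper bound uses a curve that knows only three numbers about it.

**A rough curve can handle infinitely many features.** No finite set of points is stable for all 2-sparse trigonometric polynomials, because some two frequencies nearly agree on it. By Theorem 4(c), a Brownian path of finite duration is stable for all frequencies at once. In the plane, $\ell_1$ minimization is stable just after time $\frac1{2\pi}\log^2S$, and by Theorem 5(b) no decoder is stable just before.

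## Conclusion

We have determined the order of the shortest sensing curve and of the Brownian sensing time for worst-case bounded orthonormal features, and the exact planar threshold for the Fourier basis. We do not claim that the dependence on $\delta$, $\kappa$ or $\nu_{\min}$ is optimal. Our sample count $N$ has a logarithmic excess over [4], and the worst-case families that we construct are discontinuous. The threshold constant for $d\ge3$ remains open.

## References

[1] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. *Discrete Analysis*, 2023.

[2] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Springer, 2014.

[3] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 53, 2021.

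[4] W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[5] W. Burstein, A. Iosevich, and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026.

[6] A. Carpentier, O.-A. Maillard, and R. Munos. Sparse recovery with Brownian sensing. In *NIPS*, 2011.

[7] N. Chauffert, P. Ciuciu, J. Kahn, and P. Weiss. Variable density sampling with continuous trajectories. *SIAM Journal on Imaging Sciences*, 7, 2014. arXiv:1311.6039.

[8] A. Dembo, Y. Peres, J. Rosen, and O. Zeitouni. Cover times for Brownian motion and random walks in two dimensions. *Annals of Mathematics*, 160, 2004.

[9] M. Ehler and K. Gröchenig. t-design curves and mobile sampling on the sphere. *Forum of Mathematics, Sigma*, 11, 2023.

[10] L. Few. The shortest path and the shortest road through n points. *Mathematika*, 2, 1955.

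[11] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In *STOC*, 2018.

[12] B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, 25, 2005.

[13] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Revista Matemática Iberoamericana*, 24, 2008.

[14] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016.

[15] S. Kunis. Positive quadrature and mobile sampling of multivariate trigonometric polynomials. arXiv:2608.11915, 2026.

[16] P. Matthews. Covering problems for Brownian motion on spheres. *Annals of Probability*, 16, 1988.

[17] S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17, 2015.

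[18] M. Talagrand. Selecting a proportion of characters. *Israel Journal of Mathematics*, 108, 1998.

[19] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.

# Supplementary material

## A Proof of Proposition 1

We couple two descents. The outer one names a matrix on which the error is large. Each such step is expensive, but there are few of them. The inner one learns the direction of that error, at one bit per step.

**Step 1: the code.** Let $G=(G_1,G_2,\dots)$ be independent standard Gaussian vectors in $\mathbb R^K$, and let $\mathcal V=\{\pm e_1,\dots,\pm e_K\}$. Choose a probability $\pi$ on $\mathcal V$ with mean $\alpha$. Put $\Psi(\zeta)=\frac12\|\zeta\|_q^2$ and $L=\Lambda^{2/q}$.

The state consists of a probability $b$ on $\mathcal V$, initially uniform, and a vector $\zeta$, initially $0$. Write $\bar b$ for the mean of $b$ and $a=\nabla\Psi(\zeta)$. The state is never reset.

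At level $j=1,2,\dots$, put $\varepsilon=2^{-j}$. As long as some $i$ satisfies $\|R_i(\alpha-a)\|_2>\varepsilon$, write the least such $i$ and do the following.

1. *Inner steps.* While $\|R_i(\alpha-\bar b)\|_2>\varepsilon/3$, take the next unused $G_l$ and write the sign $\omega$ of $\langle G_l,R_i(\alpha-\bar b)\rangle$. Replace $b$ by the probability proportional to $b(v)e^{\beta\omega X(v)}$, where $\beta=\varepsilon/32$ and $X(v)=\langle G_l,R_i(v-\bar b)\rangle$.
2. *Outer step.* Write "update". With $y=R_i(\bar b-a)/\|R_i(\bar b-a)\|_2$, add $\frac{\varepsilon}{3qL^2}R_i^{\mathsf T}y$ to $\zeta$.

When no such $i$ remains, write "end", set $a_j=a$, and let $w_j$ be everything written so far. The updates can be replayed from $w_j$ and $G$ without knowing $\alpha$. This defines the decoder.

Give each index the cost $\log(4n)$ and each of the four other symbols the cost $\log16$. Let $H$ be additive. The weights $e^{-H}$ of the symbols sum to $1/2$, so those of all non-empty words sum to $1$.

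**Step 2: outer steps.** Let $q'$ be conjugate to $q\ge2$. By Hölder's inequality, $\|\alpha\|_{q'}\le\varrho^{2/q}$ and $\|R_i^{\mathsf T}y\|_q\le L$. The potential

$$\Gamma=\Psi(\zeta)-\langle\zeta,\alpha\rangle+\tfrac12\|\alpha\|_{q'}^2$$

is non-negative, and initially it is at most $\frac12\varrho^{4/q}$.

At an outer step we have $\|R_i(\bar b-a)\|_2>2\varepsilon/3$, so $\langle y,R_i(\alpha-a)\rangle\ge\varepsilon/3$. The standard smoothness inequality

$$\Psi(\zeta+x)\le\Psi(\zeta)+\langle\nabla\Psi(\zeta),x\rangle+\tfrac{q-1}2\|x\|_q^2$$

then shows that $\Gamma$ decreases by at least $\varepsilon^2/(18qL^2)$. Hence

$$\sum_{\text{outer steps}}\varepsilon^2\le9q(\Lambda^2\varrho^2)^{2/q}\le9e^2q. \tag{3}$$

**Step 3: inner steps.** The relative entropy $\mathrm{KL}(\pi\|b)$ is non-negative, and initially it is at most $\log(2K)$. An inner step decreases it by

$$\beta\,|\langle G_l,R_i(\alpha-\bar b)\rangle|-\log\sum_vb(v)e^{\beta\omega X(v)} .$$

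Whether the $l$-th inner step occurs, and its values of $i$, $\varepsilon$ and $b$, are determined by $G_1,\dots,G_{l-1}$. Condition on these vectors. The first term has mean at least $\beta\sqrt{2/\pi}\,\varepsilon/3\ge\beta\varepsilon/4$.

Since $\sum_vb(v)X(v)=0$, both numbers $\log\sum_vb(v)e^{\pm\beta X(v)}$ are non-negative. Their sum therefore bounds the logarithm above. Each $X(v)$ is a centered Gaussian of variance at most $4$, so by Jensen's inequality this sum has mean at most $4\beta^2$.

The expected decrease is thus at least $\beta\varepsilon/4-4\beta^2=\varepsilon^2/256$. Summing over $l$ gives

$$\mathbb E_G\sum_{\text{inner steps}}\varepsilon^2\le256\log(2K). \tag{4}$$

By (3) and (4), every level ends almost surely. A symbol written at level $j$ contributes $\frac43\,4^{-j}$ times its cost to $\sum_{j'}4^{-j'}H(w_{j'})$. There is one index and one "update" per outer step, one sign per inner step, and one "end" per level. The claim follows from (3) and (4). ∎

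## B Proof of Proposition 2

We may assume that $\theta\le1/12$ and prove the bound with $C\theta$ in place of the first $\theta$. Rescaling $\theta$ then gives the statement.

Use the $2K$ features $\varphi_k,i\varphi_k$ with real coefficients. For $z\in\mathcal A$, let $\alpha\in\mathbb R^{2K}$ represent $z/\sqrt{2s}$, so that $\|\alpha\|_1\le1$. For each $x$, the map $a\mapsto\sqrt{g_a(x)}$ is a seminorm. Put $F=\sqrt{g_\alpha}\le1$. Let $J$ be the least integer with $4^{-J}\le\theta^3/s$.

**Step 1: approximation.** We find words $w_j$ encoding $(a_1,\dots,a_j)$ for $j\le J$, and a set $X$, such that the functions $F_j=\sqrt{g_{a_j}}$ satisfy

$$|F_j-F|\le2^{1-j}\ \text{ off }X,\qquad(\mu+\lambda)(X)\le\theta^3/s,\qquad\mathbb E_G\sum_{j\le J}4^{-j}H(w_j)\le CD. \tag{5}$$

In case (a), write $g_a(\xi_i)=\|R_ia\|_2^2$. The columns of $R_i$ have norm at most $1$, and $\|R_i\|^2\le h\nu_{\max}^2$. Proposition 1 applies with $\Lambda^2\varrho^2\le\kappa^2h/s$, and we take $G$ independent of $(\mu,\lambda)$. The domination property of the smoother gives (5) with $X=\emptyset$.

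In case (b), choose a probability on the signed basis vectors with mean $\alpha$. Let $a_j$ be the average of $k_j=\lceil C4^j\log(s/\theta)\rceil$ independent draws from it. By Hoeffding's inequality, $|f_{a_j}(x)-f_\alpha(x)|>2^{1-j}$ has probability at most $4e^{-k_j4^{-j}}$ for each $x$. By Fubini's theorem, some realization satisfies the first two conditions in (5).

Let $w_j$ list the draws up to level $j$, at cost $\log(8K)$ each. Then $\sum_we^{-H(w)}\le1$, and the third condition holds because $J\le C\log(s/\theta)$. In this case the chosen words depend on $(\mu,\lambda)$, but the decoder does not.

**Step 2: level sets.** Let $E_j$ be the set of points $x$ for which $j$ is the first positive index with $F_j(x)\ge2^{1-j}/\theta$. Put

$$b_j=49\cdot4^{-j}/\theta^2,\qquad\psi_j=\min(F_j^2,b_j)\mathbf 1_{E_j},\qquad\psi=\sum_{j\le J}\psi_j .$$

The function $\psi_j$ is determined by $(w_j,G)$. Set $F_0=0$. On $E_j\setminus X$ we have

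$$|F_j-F|\le\theta F_j,\qquad F_j\le F_{j-1}+6\cdot2^{-j}\le\sqrt{b_j}.$$

Outside $X$ and all the $E_j$ with $j\le J$, we have $F\le3\cdot2^{-J}/\theta$. Therefore

$$|F^2-\psi|\le6\theta F^2+9\theta/s+49\theta^{-2}\mathbf 1_X. \tag{6}$$

**Step 3: one event for all words.** For each word $w$ that decodes to a list of length $j$, let $\chi_w$ be the corresponding function $\psi_j/b_j$, which takes values in $[0,1]$. Define

$$W=\sum_w\sum_\pm e^{-H(w)}\exp\big(m[\pm\theta\mu(\chi_w)-(e^{\pm\theta}-1)\lambda(\chi_w)]\big).$$

By (1), $\mathbb EW\le2e$. So the event $\{\mathbb E_GW\le2e^{1+u}\}$ has probability at least $1-e^{-u}$. It does not depend on $z$.

Each term of $W$ is at most $W$, and $e^{\pm\theta}-1\le\pm\theta+\theta^2$. Hence

$$|\mu(\psi_j)-\lambda(\psi_j)|\le\theta\lambda(\psi_j)+\frac{b_j}{\theta m}\big(H(w_j)+\log(1+W)\big).$$

Sum over $j$ and apply (6). The resulting term $6\theta\mu(F^2)$ is absorbed using $\mu(F^2)\le\lambda(F^2)+|\mu(F^2)-\lambda(F^2)|$. This gives

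$$|\mu(F^2)-\lambda(F^2)|\le C\theta\lambda(F^2)+\frac{C\theta}s+\frac C{\theta^3m}\Big(\sum_{j\le J}4^{-j}H(w_j)+\log(1+W)\Big).$$

The left side does not involve $G$. Take $\mathbb E_G$ and use (5). On the event above, $\mathbb E_G\log(1+W)\le\log(1+\mathbb E_GW)\le Cu$. Multiplying by $2s$ completes the proof. ∎

## C Proof of Proposition 3

Write $\mu=\mu_{T,N}$.

**(a)** Let $\mu'$ be the same measure for the shifted path $B_{t+\cdot}$. The quantity $\frac Tt[\theta\mu'(\psi)-(e^\theta-1)\mu(P_t\psi)]$ is the average, over $v\in[0,t)$, of

$$\sum_{i\ge0:\ v+it<T}\big[\theta\psi(B_{v+(i+1)t})-(e^\theta-1)P_t\psi(B_{v+it})\big].$$

Here $v$ runs over the multiples of $\Delta$ if $N$ is finite. Since $e^{\theta\psi}\le1+(e^\theta-1)\psi$, the Markov property shows that each sum has exponential moment at most $1$. By Jensen's inequality, so does the average. Finally $|\mu'(\psi)-\mu(\psi)|\le t/T$, which gives (1).

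**(b)** The oscillation $\operatorname{osc}(p_v)=\max p_v-\min p_v$ is non-increasing in $v$. It is at most $(2\pi v)^{-d/2}+C$ for $v\le1$, and at most $Ce^{-v}$ for $v\ge1$.

Suppose first that $N$ is finite. Fix $y$ and put $\psi=p_{t/2}(\cdot-y)$. The function $\phi=\Delta\sum_{i\ge0}(P_{i\Delta}\psi-1)$ satisfies $P_\Delta\phi-\phi=\Delta(1-\psi)$, and

$$\operatorname{osc}(\phi)\le t\operatorname{osc}(p_{t/2})+\int_{t/2}^\infty\operatorname{osc}(p_v)\,dv\le U(t)=:U .$$

Add a constant to $\phi$ so that $0\le\phi\le U$. Put $\beta=(a-1)/U$ and $V=1+\beta\phi$. Then $V$ lies between $1$ and $a$, so $\beta/a\le\beta/V\le\beta$ for either sign of $\beta$. Consequently

$$P_\Delta V=V+\beta\Delta(1-\psi)\le V\exp\big(\Delta(\beta/V)(1-\psi)\big)\le V\exp\big(\Delta(\beta-\beta\psi/a)\big).$$

Thus $V(B_{n\Delta})\exp\big(\Delta\sum_{i<n}(\beta\psi(B_{i\Delta})/a-\beta)\big)$ is a supermartingale. Since $\mu(\psi)=\rho_{t/2}(y)$, we obtain

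$$\mathbb E\exp\big(\beta T\rho_{t/2}(y)/a\big)\le\max(a,a^{-1})\,e^{\beta T}.$$

Letting $N\to\infty$ gives the same bound for $\mu_{T,\infty}$, because $\psi$ is continuous.

As $\rho_t=p_{t/2}*\rho_{t/2}$, Jensen's inequality yields

$$\sup_xe^{\beta T\rho_t(x)/a}\le p_{t/2}(0)\int e^{\beta T\rho_{t/2}(y)/a}\,dy .$$

On either event in the statement, the left side is at least $e^{\beta Ta}$. Markov's inequality and the identity $\beta(a-1)=(a-1)^2/U$ finish the proof. ∎

## D Proof of Theorem 4

**Step 1: the scales.** Write $\mu=\mu_{T,N}$ and $t_*=(\log M/M)^{2/d}$. If $N=\infty$, put $t_0=t_*$ and $J=\infty$. Otherwise let $J\ge0$ be the least integer with $t_0:=2^J\Delta\ge t_*$. For $1\le j\le J$, put

$$t_j=2^{-j}t_0\in[2^{-j}t_*,\,2^{1-j}t_*].$$

For $z\in\mathcal K_S$ with $\|f_z\|=1$, let $I_j=\mu(P_{t_j}|f_z|^2)$ and $I=\mu(|f_z|^2)$.

For $t\le1$ we have $|\nabla\log p_t|\le C/t$. Indeed, $p_t$ is a product of one-dimensional kernels. On $[-\frac12,\frac12]$, the logarithmic derivative of each is bounded by $t^{-1}\sum_{l\in\mathbb Z}(|l|+1)e^{-|l|(|l|-1)/2}$. A grid of mesh $ct$ therefore makes $P_t$ a smoother with $h\le Ct^{-d/2}$ and $n\le(C/t)^d$.

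**Step 2: fine scales.** Fix a small $\theta>0$. Apply Proposition 2(a) to the pair $(\mu,\mu P_{t_j})$ and the smoother $P_{t_j}$, with accuracy $\theta2^{-j/6}$ and $u=j+\log(8M)$. By Proposition 3(a), the effective size is $T/t_j\ge2^{j-1}T/t_*$. Moreover

$$\log(2n)\le Cj\log M,\qquad\log(e^2+\kappa^2h/s)\le C\Big(j+\log(e\kappa)+\frac M{s\log M}\Big).$$

Since $\kappa^2\le Ks$, we have $\log M\le C\log(Ks)$. It follows that $s(D+u)\le Cj^2M$, and so

$$|I_j-I_{j-1}|\le(1+I_{j-1})\Big(\theta2^{-j/6}+C_\theta\,j^22^{-j/2}\,\frac{Mt_*}T\Big). \tag{7}$$

If $N$ is finite, apply Proposition 2(b) to $(\mu,\mu P_\Delta)$, which has effective size $N$, with $u=\log(8M)$. The hypothesis on $N$ gives $|I-I_J|\le2\theta(1+I_J)$.

If $N=\infty$, then $P_t(\varphi_k\bar\varphi_l)\to\varphi_k\bar\varphi_l$ boundedly outside a fixed null set as $t\to0$. Almost surely $\mu$ does not charge this set, so $I_j\to I$ for all $z$.

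The failure probabilities sum to less than $1/(2M)$. Given $\varepsilon>0$, choose $\theta$ small enough and multiply the resulting bounds on $(1+I_j)/(1+I_{j-1})$. We conclude that if $T\ge C_\varepsilon Mt_*$, then with probability at least $1-1/(2M)$,

$$|I-I_0|\le\varepsilon(1+I_0)\quad\text{for all such }z. \tag{8}$$

**Step 3: the coarse scale.** The number $I_0=\int|f_z|^2\rho_{t_0}$ lies between $\inf\rho_{t_0}$ and $\sup\rho_{t_0}$. We also have

$$p_{t_0/2}(0)\le CM,\qquad U(t_0)\log M\le C\tau_d(M),\qquad Mt_*\le C\tau_d(M).$$

For (a), use Proposition 3(b) with $a=1\pm\delta/8$. If $C_\delta$ is large, then $|I_0-1|\le\delta/3$ for all $z$, except with probability $1/(2M)$. Now (8) with $\varepsilon=\delta/4$ gives the isometry.

To obtain (2), put $z=\widehat\alpha-\alpha$. Since $\|\widehat\alpha\|_1\le\|\alpha\|_1$, at least half of $\|z\|_1$ lies on the support of $\alpha$. Hence $z\in\mathcal K_S$, and

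$$(1-\delta)\nu_{\min}^2\|z\|_2^2\le\|\Phi z\|_2^2/N\le4\sigma^2/N.$$

For (b), we have $U(t_0)\le\frac1{2\pi}\log M+C$ and $Mt_*=\log M=o(T)$. Take $a=1\pm(\gamma^{-1/2}+\varepsilon)$ with $\varepsilon$ small. The bound in Proposition 3(b) is then $M^{1-(1+\varepsilon\sqrt\gamma)^2+o(1)}$, which tends to $0$. Together with (8), this proves (b).

**Step 4: the full Fourier basis.** At each scale $t=t_j$ we reduce to a finite family. Note that $s\le2t^{-d/2}$.

Keep only the $L=\lceil(\theta t)^{-3d}\rceil$ largest coefficients of $z$. The discarded part has squared $\ell_2$ norm at most $s/L$. So $P_t|f_z|^2$ changes uniformly by at most $2s\sqrt{p_t(0)/L}\le C\theta t$.

Next put $R=\lceil1/(\theta t)\rceil$. In each coordinate, list the values taken by the remaining frequencies. Shrink every gap between consecutive values that exceeds $R$ to $R+1$, and translate the least value to $0$. This relabelling is injective. It preserves every difference $k-l$ with $|k-l|_\infty\le R$, and all other differences still have sup norm larger than $R$. Since

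$$P_t|f_z|^2(x)=\sum_{k,l}z_k\bar z_l\,e^{-2\pi^2t|k-l|^2}e^{2\pi i\langle k-l,x\rangle},$$

the relabelling changes this function by at most $2se^{-2\pi^2tR^2}\le C\theta t$.

The new vector belongs to $\mathcal A$ for the fixed family with frequencies in $\{0,\dots,L(R+1)\}^d$. This family has $\kappa=1$ and $\log K\le C_\theta j\log M$. Thus (7) holds with an additional error $C\theta t_j$, and these errors sum to at most $C\theta$. Finally $I_j\to I$ because $f_z$ is continuous. So (8) holds, and Step 3 applies unchanged. ∎

## E Proof of Theorem 6(a)

Divide $\mathcal X$ into $n=r^d$ cubes of side $1/r$, where $r=\lceil M_0^{1/d}\log^2s\rceil$. Averaging over the cube that contains $x$ is a smoother with parameters $(n,n)$.

Put $A=M_0/s\ge\log s$. Since $K\le e^s$ and $\kappa^2\le Ks$, we have $\log(2n)\le C\log s$. Also $n/s\le CA\log^{2d}s$, so

$$\log(e^2+\kappa^2n/s)\le C\log(e\kappa\log s)+\log(A/\log s)\le CA/\log s.$$

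Hence $sD\le CM_0$ in Proposition 2(a).

Draw $m=\lceil C_\delta M_0\rceil$ independent uniform points, and let $\lambda$ be the average of the uniform laws on their cubes. Apply Proposition 2(a) to the empirical measure of these points and Lebesgue measure, with $u=\log(2s)$. It shows that $\lambda$ is a $(\delta/2)$-isometry with probability at least $1-1/(2s)$.

Now draw $N$ independent points from $\lambda$. Proposition 2(b), applied conditionally on $\lambda$, shows that their empirical measure is a $\delta$-isometry, with a further failure probability of at most $1/(2s)$.

Take a closed tour through the first $m$ points, of length at most $Cm^{1-1/d}$. Visit each of the $N$ samples by a round trip inside its cube. These detours add at most $2\sqrt d\,N/r\le C_\delta M_0^{1-1/d}$ to the length, because $N\le C_\delta M_0\log^2s$. The bound (2) follows as in Section D. ∎

## F Proofs of the lower bounds

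**Lemma 1** *(i) Finitely many finite orthonormal families of unimodular simple functions can be merged into one orthonormal family, by multiplying each family by a single unimodular function.*

*(ii) Given $L$ Borel sets of measure at least $1/S$, there is an orthonormal family of $LS$ unimodular functions such that, for each of the sets, some non-zero $S$-sparse function vanishes outside it.*

*Proof.* (i) Suppose there are $L$ families. Let $\omega$ equal each $L$-th root of unity on a fraction $1/L$ of every atom of the partition that they generate. Multiply the $l$-th family by $\omega^l$. Functions from different families are then orthogonal on each atom.

(ii) For each given set $E$, partition $\mathcal X$ into sets $E_0,\dots,E_{S-1}$ of equal measure with $E_0\subset E$. Put $\chi=e^{2\pi ij/S}$ on $E_j$. The functions $1,\chi,\dots,\chi^{S-1}$ are orthonormal, and their sum is $S\mathbf 1_{E_0}$. Apply (i). ∎

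**Lemma 2** *Let $d\ge3$. With probability tending to one as $r\to\infty$, at least $r^{d/2}$ of the $r^d$ grid cubes of side $1/r$ are unvisited at time $c_0r^{d-2}\log r$.*

*Proof.* Consider a closed grid cube with center $y$, and let $\psi=p_{r^{-2}}(\cdot-y)$. Starting in the cube, the integral of $\psi(B_v)$ over a time $r^{-2}$ has mean at least $cr^{d-2}$. Starting at a point $x$ at distance at least $L/r$ from $y$, its integral over a time $\ell+r^{-2}$ has mean at most

$$\int_0^{\ell+2}p_v(x-y)\,dv\le C\big((r/L)^{d-2}+\ell+1\big).$$

Choose $L$ to be a large constant, and $\ell=c_1r^{d-2}$ with $c_1$ small. By the strong Markov property, for large $r$ the cube is hit from $x$ within time $\ell$ with probability at most $1/8$.

Select $n'\ge cr^d$ closed cubes at mutual distance at least $L/r$. Let $T_j$ be the first time at which only $2^j$ of them are unvisited. There are at least $c\log r$ integers $j$ with $2r^{d/2}\le2^j<n'$. For each of them, the path lies in a selected cube at time $T_j$. It therefore visits on average at most $2^j/8$ new selected cubes during the next $\ell$ units of time.

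By Markov's inequality, $T_{j-1}-T_j>\ell$ with conditional probability at least $3/4$. Comparison with a binomial variable shows that, with probability tending to one, this happens for at least half of these $j$. The lemma follows. ∎

**Proof of Theorem 5(a).** Put $A=\lfloor\log K/(3\log S)\rfloor$ and $r=\lfloor(AS)^{1/d}\rfloor$. For large $S$ we have $1\le A\le r^{d/2}$ and $r^d\le S^2$. Every union of $A$ grid cubes has measure at least $1/S$. Applying Lemma 1(ii) to all these unions gives at most $S^{2A+1}\le K$ features. By Lemma 2, with probability tending to one, one of the unions is unvisited at time

$$c_0r^{d-2}\log r\ge c\,(S\log K/\log S)^{1-2/d}\log S\ge c\,\tau_d(S\log K).\qquad∎$$

**Proof of Theorem 5(b).** Fix an integer $k\ge1$ and put $n=\lfloor S^{1/d}/k\rfloor$. For $y\in\mathcal X$, the polynomial

$$f(x)=\prod_{j=1}^d\Big(\frac1n\sum_{l=0}^{n-1}e^{2\pi il(x_j-y_j)}\Big)^k$$

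is $S$-sparse. It satisfies $\|f\|^2\ge c_kn^{-d}$ and $|f(x)|\le(2n|x-y|_\infty)^{-k}$, where the distance is taken on the torus.

If $d=2$, choose $\sqrt\gamma<\beta<1$. By Theorem 3, with probability tending to one, some disc of radius $S^{-\beta/2}$ is unvisited at time $T$. Let $y$ be its center. Then $\mu_{T,\infty}(|f|^2)/\|f\|^2\le C_kS^{1-k(1-\beta)}$, which tends to $0$ if $k>1/(1-\beta)$.

If $d\ge3$, let $r$ be the least integer with $c_0r^{d-2}\log r\ge T$. Then $r\to\infty$, $r=o(S^{1/d})$ and $T\ge cr^{d-2}\log r$. Two events have probability tending to one.

- By Lemma 2, some grid cube is unvisited. Let $y$ be its center.
- By Proposition 3(b) with $t=r^{-2}$ and a large constant $a$, we have $\sup\rho_t\le C$. Hence every cube of side $1/r$ has $\mu_{T,\infty}$-measure at most $Cr^{-d}$.

Take $k=d$ and sum over dyadic shells around $y$:

$$\frac{\mu_{T,\infty}(|f|^2)}{\|f\|^2}\le Cn^d\sum_{i\ge0}(2^i/r)^d(n2^i/r)^{-2d}\le C(r/n)^d\to0.\qquad∎$$

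**Proof of Theorem 6(b).** A curve of length $l$ meets at most $C(1+ln^{1/d})$ cubes of a grid with $n$ cubes. If $n$ is large and $l\le cn^{1-1/d}$, it therefore misses more than $3n/4$ of them. It suffices to find a family for which every union of more than $3n/4$ cubes supports a non-zero $S$-sparse function. We give one with $n\ge cS\log K$ and one with $n\ge cS\log S\log\log S$. The one with the larger $n$ proves the theorem.

*First family.* Let $A=\lfloor\log_4(K/S^2)\rfloor\ge c\log K$, and let $n$ be the largest $d$-th power not exceeding $AS$. Form $\lfloor n/(2A)\rfloor\ge n/(4A)$ disjoint groups of $2A$ cubes. Apply Lemma 1(ii) to all unions of $A$ cubes from a single group. This gives at most $S^24^A\le K$ features. If fewer than $n/4$ cubes are removed, some group loses fewer than $A$ cubes, so one of these unions survives.

*Second family.* Let $n=2^k$, where $k$ is a large multiple of $d$. Let $a$ be the largest integer with $2^a/a\le k/2$, so that $2^a$ has order $k\log k$.

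Let $Y$ contain each point of $\mathbb F_2^k$ independently with probability $1/2$. Let $Z$ count the $a$-dimensional subspaces $V$ with $V\setminus\{0\}\subset Y$. For independent uniform $a$-dimensional subspaces $V,V'$, a union bound over the $j$-dimensional subspaces of $V$ gives

$$\mathbb P\big(\dim(V\cap V')\ge j\big)\le2^{aj}2^{(a-k)j}.$$

Also $2^j\le jk/2$ for $1\le j\le a$. Hence

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,2^{|V\cap V'|-1}\le1+\sum_{j=1}^a2^{-j(k/2-2a)}=1+o(1).$$

So $Y$ contains an $a$-dimensional subspace, including its origin, with probability $1/2-o(1)$.

Fix a set $E$ of more than $3n/4$ cubes, and let $\pi$ be a uniform bijection from the cubes to $\mathbb F_2^k$. The set $\pi(E)$ can be coupled with $Y$ so that it contains $Y$ whenever $|Y|\le3n/4$. For large $k$, it therefore contains an $a$-dimensional subspace with probability at least $1/3$. Take $2n$ independent bijections. Since $2^n(2/3)^{2n}<1$, they can be chosen so that for every such $E$, one of them maps $E$ onto a set containing an $a$-dimensional subspace $V$.

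Each bijection $\pi$ pulls the characters of $\mathbb F_2^k$ back to an orthonormal family of $n$ unimodular functions on $\mathcal X$. In this family the indicator of $\pi^{-1}(V)$ is $2^{k-a}$-sparse. Merge the $2n$ families by Lemma 1(i), which preserves sparsity and zero sets.

Finally, take the largest multiple $k$ of $d$ with $2^{k-a}\le S$. Then $n$ has order $S\log S\log\log S$, and the number of features is $2n^2\le S^3\le K$. ∎
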